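# Covariate Shift Beyond Gaussian Test Data: Pointwise Error and a Gaussian Process Limit for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The known closed formulas for the bias and variance of nonlinear random feature regression under covariate shift average the squared error over a Gaussian test distribution. We remove this average. In the proportional regime with a fixed positive ridge, we compute the error, bias and variance at every fixed test input of norm $O(\sqrt d)$, with remainder $d^{-1/2+o(1)}$. The training covariates need only have concentrated quadratic forms, and the activation may be discontinuous. Labels follow a single-index model with Gaussian coefficients and an odd regression function. We also show that, given the coefficients, the trained predictor is asymptotically an explicit Gaussian process. This determines the limiting law of the squared, hinge and logistic test risks under every fixed distribution on such inputs, and of the 0/1 risk when the variance is nondegenerate. The formulas extend the linear trend between shifted and unshifted errors to non-Gaussian shifts. They also reveal a variance term that the earlier Gaussian formula omits for some centered activations.

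## 1 Introduction

A practitioner has some control over the training distribution and very little over the test distribution. Test inputs may be translated, rescaled by varying amounts, clustered, or confined to a few directions. A theory of covariate shift should therefore assume as little as possible about them.

The main theorem of [1], developed further in [2], gives the limiting test error, bias and variance of random feature regression when both distributions are centered Gaussians and the target is linear. Its conclusion lists non-asymptotic results and other loss functions among the open problems.

Here we describe the trained predictor at individual inputs, jointly at any finite number of them. Test distributions and test losses are then handled by integration.

### 1.1 Contributions

We work under Assumptions 1 and 2 below, with test inputs of norm $O(\sqrt d)$ chosen independently of the training run and the target. Our contributions are to:

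1. Compute the pointwise error, bias and variance with remainder $d^{-1/2+o(1)}$. For ReLU features and a linear target, this covers every test distribution with $\mathbb E|x|^2=O(d)$ (Section 2.2).
2. Prove a Gaussian process limit for the predictor, and deduce the limiting law of its risk under general test losses (Sections 2.2 and 2.3).
3. Extend the linear trend of [1], in the overparameterized ridgeless limit, to non-Gaussian shifts (Section 2.3).
4. Show that the formula of [1] can fail when the activation is centered and the input scale changes, and identify the missing term (Section 2.4).

### 1.2 Related Work

Random feature asymptotics without shift were obtained in [4] and extended to anisotropic data and targets in [5]. Quantitative in-distribution formulas appear in [6, 7]. Under shift, [1, 2, 3] treat Gaussian covariates, while [8, 9] treat predictors that are linear in the input.

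The closest result for general test data is due to Latourelle-Vigeant and Paquette [10], who prove a conjecture of [11]. Conditionally on both datasets, they find the limiting average squared error for centered Lipschitz features and a test matrix of proportional size and bounded operator norm. One step of our proof is a pointwise, quantitative counterpart of their formula. Their theorem does not cover individual test points, the law of the predictor, or the average over training data. For features that are themselves Gaussian processes, [12] describes the pointwise mean through an effective ridge.

Our kernel expansion follows El Karoui [13]. The importance of an input-dependent feature mean, even for centered activations, is also shown in [14], in a setting without shift. Our resolvent lemma is a variant of standard anisotropic laws (see [11, 15, 16]). We prove it because we need an unbounded mean and have only a variance bound on quadratic forms. The final step is related to the one-dimensional central limit theorems of [17, 18].

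## 2 General Test Distributions in Random Feature Regression

**Problem setup and notation.** Let $d$ be the input dimension, $m\ge2$ the sample size, $N\ge2$ the width and $\gamma$ the ridge. Fix a large constant $C_0$ with $m/d,\ N/d,\ \gamma\in[1/C_0,C_0]$. For an input $x$, write $u=x/\sqrt d$ and $q=|u|^2$, and similarly for decorated symbols.

The training covariates $x_1,\dots,x_m$ are i.i.d., and $U=[u_1,\dots,u_m]$. The labels $Y=(y_i)$ are
$$y_i=g(\beta^\top u_i,\epsilon_i),\qquad \beta\sim\mathcal N(0,\Pi),\qquad \epsilon_i\sim\mathcal N(0,1).$$
The matrix $W\in\mathbb R^{N\times d}$ has i.i.d. standard Gaussian entries. The covariates, $\beta$, the $\epsilon_i$ and $W$ are independent. With $F=\sigma(WU)$, the predictor is
$$\hat y(x)=Y^\top v(x),\qquad v(x)=(F^\top F/N+\gamma)^{-1}F^\top\sigma(Wu)/N.\tag{1}$$
Let $\bar g(t)=\mathbb E g(t,\epsilon_1)$ and $y_*(x)=\bar g(\beta^\top u)$. We study
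$$\mathcal E(x)=\mathbb E[(\hat y(x)-y_*(x))^2\mid U,W],$$
$$\mathsf{Bias}(x)=\mathbb E\big(\mathbb E[\hat y(x)\mid\beta]-y_*(x)\big)^2,\qquad \mathsf{Var}(x)=\mathbb E\operatorname{Var}(\hat y(x)\mid\beta).$$
Thus $\mathbb E\mathcal E=\mathsf{Bias}+\mathsf{Var}$, the pointwise version of the decomposition in [1].

**Assumption 1.** The matrices $\Sigma=\mathbb Ex_1x_1^\top$ and $\Pi$ have operator norm at most $C_0$. The scales $s=\operatorname{tr}\Sigma/d$ and $s'=\operatorname{tr}(\Pi\Sigma)/d$ are at least $1/C_0$. For all $p\ge1$ and all symmetric $A$,
$$\|x_1^\top Ax_1-\operatorname{tr}A\Sigma\|_{L^p}\le C_p\|A\|_F.\tag{2}$$

Condition (2) holds for bounded linear images of independent standardized coordinates with bounded moments of every order. It also holds for centered Lipschitz images of Gaussian vectors.

Let $G$ be a standard Gaussian. For a function $f$ and $q>0$, define the Hermite coefficients
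$$f_j(q)=q^{-j/2}\,\mathbb E[f(\sqrt qG)\mathrm{He}_j(G)].$$
Set $f_0(0)=f(0)$ and $f_j(0)=0$ for $j\ge1$.

**Assumption 2.** The functions $\sigma$ and $g$ are fixed and Borel, with
$$|\sigma(t)|\le C_0e^{C_0|t|},\qquad |g(t,\epsilon)|\le C_0(1+|t|+|\epsilon|)^{C_0}.$$
Moreover $|\sigma_1(s)|\ge1/C_0$, and $\bar g$ is odd.

This includes noisy linear labels as well as logistic, probit and sign labels in $\{\pm1\}$.

**Test inputs.** Let $\mathbb B=\{x:q\le C_0\}$. Put $\mathcal X=\mathbb R^d$ if $|\sigma(t)|+|\bar g(t)|\le C_0(1+|t|)$ for all $t$, and $\mathcal X=\mathbb B$ otherwise. Test points and test distributions are always deterministic, but may depend on $d$.

### 2.1 Do second moments determine the effect of a shift?

For linear regression with a linear target they do, since the squared error is a quadratic form in $x$. For random features they need not.

Take $\sigma=\operatorname{sign}$ and a linear target. Replace a Gaussian test input $x$ by $rx$, where $r>0$ is independent and $\mathbb Er^2=1$. The covariance is unchanged and $\hat y(rx)=\hat y(x)$, so the expected error changes by exactly
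$$2(1-\mathbb Er)\,\mathbb E[\hat y(x)y_*(x)].$$

There is a second difficulty. For a test distribution concentrated at one point, the realized risk is a single squared residual, with no averaging to make it deterministic. A general answer must therefore describe a probability law.

### 2.2 Main Result: The Predictor at Individual Test Inputs

Define
$$\omega=\operatorname{Var}\sigma(\sqrt sG)-s\,\sigma_1(s)^2,\qquad \chi=\bar g_1(s'),\qquad \tau^2=\mathbb E g(\sqrt{s'}G,\epsilon_1)^2-s'\chi^2 .$$
Embed training and test inputs in $\mathbb R^{d+2}$ by
$$z_i=\Big(\sigma_1(s)u_i,\ \ \sigma_0(s)+\tfrac12\sigma_2(s)(q_i-s),\ \ \tfrac{\sigma_2(s)}{d}\sqrt{\tfrac12\operatorname{tr}\Sigma^2}\Big),\qquad \zeta(x)=\big(\sigma_1(q)u,\ \sigma_0(q),\ 0\big).$$
Put
$$S=m\,\mathbb Ez_1z_1^\top,\qquad M=S(S+\kappa)^{-1},\qquad L=I-M,\qquad P=\frac{\chi^2}{\sigma_1(s)^2}(\Pi\oplus0_2),$$
where $(\nu,\kappa)$ is the unique positive solution of
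$$\frac\gamma\nu+\frac mN\Big(1-\frac\nu\kappa\Big)=1,\qquad \frac{\nu+\omega}{\kappa}+\frac{\operatorname{tr}M}{m}=1.\tag{3}$$
With $D=m-\operatorname{tr}M^2$ and $h=m\nu/\kappa$, set
$$\alpha_1=\frac{\operatorname{tr}(PML)+m\tau^2/\kappa}{D},\qquad \alpha_2=\frac{\operatorname{tr}(PM)+m\tau^2/\kappa-h\alpha_1}{N-m+2h-h^2/D},$$
$$\Theta(l)=\alpha_1l(1-l)+\alpha_2\,l\Big(1-\frac hD(1-l)\Big),\qquad K_\perp(x,x')=\sum_{j\ge2}\frac{\sigma_j(q)\sigma_j(q')}{j!}(u^\top u')^j .$$
The predictor is described by
$$b(x)=\frac{\chi}{\sigma_1(s)}[M\zeta(x)]_{1:d},\qquad V(x,x')=\zeta(x)^\top\Theta(L)\zeta(x')+\alpha_2K_\perp(x,x').\tag{4}$$
The kernel $V$ is positive semidefinite. Finally, let $B(x)=\mathbb E(\beta^\top b(x)-y_*(x))^2$. For a linear target $\bar g(t)=t$, this is $(b(x)-u)^\top\Pi(b(x)-u)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $p\ge1$ and $\delta>0$ there is $C$, depending only on $p$, $\delta$ and the constants in the assumptions, such that for all $x\in\mathcal X$:*

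*(a)* $\ \|\mathcal E(x)-B(x)-V(x,x)\|_{L^p}\le C(1+q)\,d^{-1/2+\delta}$.

*(b)* $\ |\mathsf{Bias}(x)-B(x)|+|\mathsf{Var}(x)-V(x,x)|\le C(1+q)\,d^{-1/2+\delta}$.

*In addition:*

*(c) For every fixed $k$ there is $\varepsilon_d\to0$ with the following property. For any $x^1,\dots,x^k\in\mathbb B$, an extension of the probability space carries a centered Gaussian vector $(\mathcal G_l)$, independent of $\beta$ and with covariance $V(x^l,x^{l'})$, such that*
$$\sum_{l=1}^k\mathbb E\big(\hat y(x^l)-\beta^\top b(x^l)-\mathcal G_l\big)^2\le\varepsilon_d .$$

By Minkowski's inequality, (a) and (b) can be integrated against **any** distribution $Q$ on $\mathcal X$ with $\int q\,dQ=O(1)$, at the same rate. Centered Gaussian test distributions with bounded covariance are covered for all $\sigma$ and $g$ in Assumption 2. The exponent $1/2$ in (a) cannot be increased. The last two statements are proved in Appendix F.

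The two extra coordinates often drop out.

**Corollary 2.** *Suppose also that $\mathbb Ex_1=0$, and that $\sigma$ is odd or $|\sigma_0(s)|\ge1/C_0$. Let $L_0=\big(I+\frac{m\sigma_1(s)^2}{d\kappa}\Sigma\big)^{-1}$. Uniformly on $\mathbb B$, up to $O(d^{-1/2})$,*
$$b(x)=\chi\frac{\sigma_1(q)}{\sigma_1(s)}(I-L_0)u,\qquad V(x,x)=\sigma_1(q)^2\,u^\top\Theta(L_0)u+\alpha_2K_\perp(x,x).$$

For example, take a linear target, $\Pi=I$ and $Q=\mathcal N(0,\Sigma^*)$ with $\operatorname{tr}\Sigma^*/d\to s_*>0$. Put $\xi=\sigma_1(s_*)/\sigma_1(s)$. The bias is then
$$d^{-1}\operatorname{tr}\big[\Sigma^*((1-\xi)I+\xi L_0)^2\big]+o(1).$$
This is the expression in [1, Eq. (13)], whose self-consistent variable is our $\sigma_1(s)^2/\kappa$.

### 2.3 Test Error under General Shifts and Losses

Let $\tilde y(x)=\beta^\top b(x)+\mathcal G(x)$, where $\mathcal G$ is a centered Gaussian process with covariance $V$, independent of $\beta$. For a loss $\ell$, define the realized risk
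$$\mathrm{Risk}_Q(f)=\int\mathbb E_\epsilon\,\ell\big(f(x),g(\beta^\top u,\epsilon)\big)\,dQ(x).$$

**Proposition 3.** *In the setting of Theorem 1, let $\ell$ be Borel with $|\ell(0,y)|\le C_0(1+y^2)$ and*
$$|\ell(a,y)-\ell(a',y)|\le C_0(1+|a|+|a'|+|y|)\,|a-a'|.$$
*Then the 1-Wasserstein distance between the laws of $\mathrm{Risk}_Q(\hat y)$ and $\mathrm{Risk}_Q(\tilde y)$ tends to zero, uniformly over distributions $Q$ on $\mathbb B$. The same holds for the 0/1 loss $\mathbf 1\{ay\le0\}$, over those $Q$ for which $V(x,x)\ge1/C_0$ almost everywhere.*

This covers the squared, hinge and logistic losses. For a linear target and $Q=\delta_x$, the realized squared error against $y_*$ is asymptotically $(B(x)+V(x,x))G^2$, so it remains random. For sign labels, when $u^\top\Pi u>0$ and $V(x,x)\ge1/C_0$, the probability of misclassifying $x\in\mathbb B$ is
$$\frac1\pi\arccos\frac{u^\top\Pi b(x)}{\sqrt{u^\top\Pi u\,\big(b(x)^\top\Pi b(x)+V(x,x)\big)}}+o(1).$$

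We next let the ridge tend to zero in the deterministic formulas.

**Proposition 4.** *Under Assumptions 1 and 2, suppose $\omega\ge1/C_0$ and $N/m\ge1+1/C_0$. Uniformly in $d$, $x\in\mathcal X$ and $\gamma\in(0,1]$,*
$$B(x)+V(x,x)=E_\infty(x)+\frac{m}{N-m}\Lambda(x)+O\big(\gamma(1+q)\big).$$
*Here*
$$E_\infty=B+\alpha_1\zeta^\top ML\zeta,\qquad \Lambda=\Big(\frac{\operatorname{tr}PM}{m}+\frac{\tau^2}{\kappa}\Big)\big(\zeta^\top L\zeta+K_\perp(x,x)\big)\ge0$$
*are evaluated at the solution $\kappa$ of $\omega/\kappa+\operatorname{tr}M/m=1$. Neither depends on $N$.*

Thus, when $d\to\infty$ and then $\gamma\to0$, extra width past interpolation does not increase the error at any fixed input. As the width varies, the errors under two test distributions $Q_1,Q_2$ lie on a line of slope $\int\Lambda\,dQ_2/\int\Lambda\,dQ_1$, provided the denominator stays bounded away from zero. The linear trend of [1, Proposition 4] therefore does not depend on Gaussianity.

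### 2.4 Bias, Variance and Centered Activations

The extra coordinates can matter even for isotropic Gaussian data.

**Proposition 5.** *Let $x_1\sim\mathcal N(0,I)$, $\Pi=I$, $g(t,\epsilon)=t+\tau\epsilon$ with $\tau>0$, and $Q=\mathcal N(0,s_*I)$ with $s_*>0$. Suppose $m/d$ and $N/d$ converge. Let $\sigma$ satisfy Assumption 2, with $\sigma_0(1)=0$, $\sigma_2(1)\ne0$ and $\sigma_0(s_*)\ne0$.*

*For any constant $c\ne0$, the activations $\sigma$ and $\sigma+c$ have the same limiting bias under $Q$. The limiting variance of $\sigma$ exceeds that of $\sigma+c$ by*
$$\sigma_0(s_*)^2\,\lim_{d\to\infty}\Theta\Big(\frac{\kappa}{\kappa+m\sigma_2(1)^2/(2d)}\Big)>0 .$$

The centered ReLU $\max(t,0)-1/\sqrt{2\pi}$ is an example whenever $s_*\ne1$. The formula in [1, Theorem 2] is unchanged when a constant is added to the activation, so it cannot hold for both this function and the ordinary ReLU.

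The mechanism is as follows. The model fits noise using fluctuations of order $d^{-1/2}$ in the training norms $q_i$. A change of scale moves $q$ by order one and exposes the fitted coefficient.

## 3 Conclusion

In the proportional regime, and under our assumptions, a trained random feature model behaves like a linear function of the target coefficients plus an independent Gaussian process. This description gives its performance under non-Gaussian shifts and general test losses.

Several restrictions remain. Training uses the squared loss, a positive ridge and frozen features. The target coefficients are random and the regression function is odd. The test distribution cannot be adapted to the target or the trained model. Finally, Theorem 1(c) has no rate.

## References

[1] Anonymous. Covariate shift in high-dimensions and overparameterized models. NeurIPS submission, 2021.

[2] N. Tripuraneni, B. Adlam, J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.

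[3] D. Lee, B. Moniri, X. Huang, E. Dobriban, H. Hassani. Demystifying disagreement-on-the-line in high dimensions. arXiv:2301.13371.

[4] S. Mei, A. Montanari. The generalization error of random features regression. arXiv:1908.05355.

[5] G. Mel, J. Pennington. Anisotropic random feature regression in high dimensions. ICLR, 2022.

[6] D. Schröder, D. Dmitriev, H. Cui, B. Loureiro. Asymptotics of learning with deep structured (random) features. ICML, 2024.

[7] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[8] P. Patil, J.-H. Du, R. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. ICML, 2024.

[9] A. Atanasov, B. Bordelon, J. Zavatone-Veth, C. Paquette, C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.

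[10] H. Latourelle-Vigeant, E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.

[11] C. Louart, Z. Liao, R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.* 28, 2018.

[12] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.

[13] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[14] E. Young, G. Montúfar, R. Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118.

[15] C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.

[16] Z. Fan, R. Ma, E. Paquette, Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

[17] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. arXiv:2009.07669.

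[18] S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. MSML, 2021.

[19] R. Y. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1, 2012.

[20] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 2015.

[21] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

[22] D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 1971.

[23] J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2012.

## A Preliminaries

**Conventions.** Write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}\le C_{p,\delta}d^\delta a$ for all $p\ge1$ and $\delta>0$. The constants are uniform over all deterministic choices allowed by the hypotheses. Vectors carry the Euclidean norm and matrices the operator norm. Write $X\approx X'$ if $X-X'\prec d^{-1/2}$. Such bounds can be added, multiplied, and maximized over polynomially many indices.

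**Tools.** We use four known results.

- **(T1) Mehler's formula.** For standard Gaussian $w$,
$$\mathbb Ef(w^\top u)\tilde f(w^\top u')=\sum_jf_j(q)\tilde f_j(q')(u^\top u')^j/j!.$$
If the two arguments have correlation $\varrho$, the sum over $j\ge j_0$ is bounded by $|\varrho|^{j_0}$ times the product of the two $L^2$ norms.
- **(T2)** [19, Theorem A.1]. For independent $r_i\in\mathbb R^n$,
$$\Big\|\sum r_ir_i^\top\Big\|_{L^p}\le C_p\Big(\Big\|\sum\mathbb Er_ir_i^\top\Big\|+\log(2n)\,\big\|\max_i|r_i|^2\big\|_{L^p}\Big).$$
- **(T3)** [20, Theorem 1]. If $t\sim\mathcal N(0,T)$, $T_{ii}=1$ and $T\preceq rI$, then $\mathbb E\prod f_i(t_i)\le\prod(\mathbb Ef_i(t_i)^r)^{1/r}$ for measurable $f_i\ge0$.
- **(T4)** [21, Theorem 2.2]. A nonconstant polynomial $X$ in a standard Gaussian vector is within total variation distance $2\sqrt5\,\|\nabla X\|_{L^4}\|\nabla^2X\|_{L^4}/\operatorname{Var}X$ of the Gaussian with the same mean and variance.

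Differentiating the Gaussian density shows that $\sigma_j(q)$, $\bar g_j(q)$, $\mathbb E\sigma(\sqrt qG)^2$ and $\mathbb Eg(\sqrt qG,\epsilon)^2$ are smooth for $q>0$. Their derivatives on compact sets are controlled by the growth bounds. Also $\sigma_0'=\sigma_2/2$.

**The self-consistent equations.** For each $\nu>0$, the second equation in (3) has a unique root $\kappa\ge\nu$, increasing in $\nu$. Hence $1-\nu/\kappa=\omega/\kappa+\operatorname{tr}M/m$ decreases to zero as $\nu\to\infty$. The first equation therefore has a unique root, and $\nu\ge\gamma$.

By (2), $m\operatorname{Cov}(z_1)$ is bounded, so all but one eigenvalue of $S$ is bounded. Equations (3) give
$$\kappa-\nu\le C+\kappa/m,\qquad \nu=\gamma+\frac{m\nu}{N\kappa}(\kappa-\nu)\le C+\nu/N.$$
Thus $\gamma\le\nu\le\kappa\le C$. Moreover,
$$D\ge m-\operatorname{tr}M\ge h,\qquad N-m+2h-h^2/D\ge N-m+h=N\gamma/\nu .$$
Both denominators are therefore of order $d$, and $0\le\alpha_1,\alpha_2\le C$. On $[0,1]$ we have $\Theta(l)\ge\alpha_1l(1-l)\ge0$, so $V$ is positive semidefinite.

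**Linear combinations of test points.** Fix $x^1,\dots,x^k\in\mathcal X$ and coefficients with $\sum|c_l|(1+|u^l|)\le C$. In Appendices B to E, the symbols $\hat y,v,\zeta,b$ denote the corresponding linear combinations. Put
$$\varphi(w)=\sum_lc_l\sigma(w^\top u^l),\qquad J=\zeta^\top ML\zeta .$$
For standard Gaussian $w$, all moments of $\varphi(w)$ are bounded, and $\zeta=(\mathbb Ew\varphi,\mathbb E\varphi,0)$. Bessel's inequality gives $|\zeta|^2\le\mathbb E\varphi^2$. By (T1),
$$V:=\sum_{l,l'}c_lc_{l'}V(x^l,x^{l'})=\alpha_1J+\alpha_2\big(\mathbb E\varphi^2-\zeta^\top M\zeta-hJ/D\big).\tag{5}$$

If $w_j$ are the rows of $W$, the singular value decomposition of $F$ and the growth of $g$ give
$$|v|^2\le\frac1{4\gamma N}\sum_j\varphi(w_j)^2,\qquad \mathbb E[|Y|^2\mid U]\prec d.\tag{6}$$
These bounds dispose of bounded $d$, and of events having probability $O(d^{-K})$ for every $K$. We assume from now on that $d$ is large.

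## B The Training Kernel

**Lemma B.1.** *For $i\ne j$ and bounded deterministic $a$:*

1. *$q_i\approx s$ and $u_i^\top\Pi u_i\approx s'$, while $a^\top u_i$, $u_i^\top u_j$ and $u_i^\top\Pi u_j$ are $\approx0$.*
2. *$U\prec1$.*
3. *The matrix with zero diagonal and off-diagonal entries $H_{ij}=(u_i^\top u_j)^2-\operatorname{tr}\Sigma^2/d^2$ satisfies $H\approx0$.*

*Proof.* For part 1, use (2) with $A=I,\Pi,aa^\top$, and condition on $u_j$ for the cross terms. Part 2 follows from (T2).

For part 3, write $H=4\,\mathbb E_I[P_IHP_{I^c}]$, where $I$ is a uniformly random subset and $P_I$ is its coordinate projection. It suffices to treat each fixed $I$. Given $(u_j)_{j\notin I}$, the rows $r_i=(H_{ij})_{j\notin I}$, $i\in I$, are independent. Part 1 gives $|r_i|^2\prec d^{-1}$.

For a unit vector $a$, put $A=\sum_{j\notin I}a_ju_ju_j^\top$. Then
$$a^\top r_i=\frac{x_i^\top Ax_i-\operatorname{tr}A\Sigma}{d}+\sum_{j\notin I}a_j\frac{x_j^\top\Sigma x_j-\operatorname{tr}\Sigma^2}{d^2}.$$
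The Hadamard product is submultiplicative in operator norm, so $\|A\|_F^2\le\|(U^\top U)^{\circ2}\|\le\|U\|^4$. The last sum is $O_\prec(d^{-1})$, uniformly in $a$. Hence the conditional second moment matrix of $r_i$ is $O_\prec(d^{-2})$. Now (T2) gives $\|P_IHP_{I^c}\|^2\prec d^{-1}$. ∎

By Markov's inequality and a diagonal argument, there is $\delta_d\to0$ with the following property. The event $\Omega$ on which all bounds of Lemma B.1 hold with an extra factor $d^{\delta_d}$ satisfies $\mathbb P(\Omega^c)=O(d^{-K})$ for every $K$. We include the vectors $a=u^l/|u^l|$ and $a=\Pi u^l/(u^{l\top}\Pi u^l)^{1/2}$ whenever they are defined. **All later estimates on the model are understood to be multiplied by $\mathbf 1_\Omega$.**

Let $Z=[z_1,\dots,z_m]$ and $\psi(w)=(\sigma(U^\top w),\varphi(w))\in\mathbb R^{m+1}$. Define
$$\Phi=\mathbb E_w\psi\psi^\top,\qquad \Phi^\circ=[Z,\zeta]^\top[Z,\zeta]+\operatorname{diag}\big(\omega I_m,\ \mathbb E\varphi^2-|\zeta|^2\big).$$

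**Lemma B.2.** $(\Phi+\nu)^{-1}\approx(\Phi^\circ+\nu)^{-1}$.

*Proof.* Let $\mu=\mathbb E_w\psi$, and let $\mu^\circ$ be row $d+1$ of $[Z,\zeta]$. Taylor expansion of $\sigma_0$ shows that their entries differ by $O_\prec(d^{-1})$. Thus $e:=\mu-\mu^\circ\approx0$.

By (T1), for distinct $i,j\le m$,
$$\begin{aligned}
\operatorname{Cov}_w(\psi_i,\psi_j)&=\sigma_1(q_i)\sigma_1(q_j)u_i^\top u_j+\tfrac12\sigma_2(q_i)\sigma_2(q_j)(u_i^\top u_j)^2+O_\prec(d^{-3/2}),\\
\operatorname{Var}_w\psi_i&=\sigma_1(q_i)^2q_i+\omega+O_\prec(d^{-1/2}),\\
\operatorname{Cov}_w(\psi_i,\varphi)&=\sigma_1(q_i)u_i^\top\zeta_{1:d}+O_\prec(d^{-1}).
\end{aligned}$$
The remainders have total operator norm $O_\prec(d^{-1/2})$. By Lemma B.1, at the same cost we may replace $\operatorname{diag}(\sigma_j(q_i))$ by $\sigma_j(s)I$, and the off-diagonal matrix of squared inner products by $(\operatorname{tr}\Sigma^2/d^2)\mathbf 1\mathbf 1^\top$. This gives $\Phi-\mu\mu^\top\approx\Phi^\circ-\mu^\circ\mu^{\circ\top}$, or
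$$\Phi-\Phi^\circ\approx\mu e^\top+e\mu^{\circ\top}.$$
Since $\Phi\succeq\mu\mu^\top$, we have $|(\Phi+\nu)^{-1}\mu|\le\nu^{-1/2}$. The same holds for $\Phi^\circ$ and $\mu^\circ$. The resolvent identity finishes the proof. ∎

## C Concentration and Resolvents

Consider the following property of a random vector $\xi$: for all deterministic $a$ and symmetric $A$,
$$a^\top\xi\prec|a|,\qquad \operatorname{Var}(\xi^\top A\xi)\prec d\,\|A\|^2.\tag{7}$$
It is preserved by bounded linear maps. It is also preserved by adding a bounded deterministic vector or appending a coordinate that is $O_\prec(1)$, since either operation changes a quadratic form by $O_\prec(\|A\|)$.

The next lemma removes the need for a smooth activation.

**Lemma C.1.** *Let $t\sim\mathcal N(0,T)$ in $\mathbb R^m$, where $T_{ii}=1$, $T\prec1$ and $\max_{i\ne j}|T_{ij}|\prec d^{-1/2}$. Let each $\xi_i$ be a centered measurable function of $t_i$, with $\|\xi_i\|_{L^p}\le C_p$ for every $p$. Then $\xi$ satisfies (7).*

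*Proof. Linear forms.* We use the truncation of [22], with (T3) in place of independence. Let $|a|=1$, $r=\|T\|\ge1$ and $y>1$. Put $\eta_i=\min(a_i\xi_i,y)$ and $\lambda=2\log(y)/y$.

The function $(e^{\lambda x}-1-\lambda x)/x^2$ is increasing, so $e^{\lambda x}\le1+\lambda x+x^2$ for $x\le y$. Since $\mathbb E\eta_i\le0$, we get $\mathbb Ee^{\lambda\eta_i}\le e^{Ca_i^2}$. By (T3), $\mathbb E\exp(\lambda\sum\eta_i/r)\le C$. For every integer $K\ge1$, therefore,
$$\mathbb P(a^\top\xi>Kry)\le\sum_i\mathbb P(a_i\xi_i>y)+Ce^{-K\lambda y}\le C_Ky^{-2K}.$$
Applying this to $\pm a$ gives $\|a^\top\xi\|_{L^p}\le C_pr$.

*Quadratic forms.* Let $\|A\|=1$. We have
$$\operatorname{Var}(\xi^\top A\xi)=2\operatorname{tr}\big[(A\operatorname{Cov}\xi)^2\big]+\sum_{i,j,k,l}A_{ij}A_{kl}\operatorname{cum}(\xi_i,\xi_j,\xi_k,\xi_l).$$
The first term is $O_\prec(d)$. In the second, fix a pattern of equalities among the indices, leaving $n\le4$ distinct values.

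View the cumulant as a function of the correlations among these $n$ Gaussians. Near zero it has bounded derivatives of each fixed order. Indeed, the derivatives of the Gaussian density, divided by the standard density, are bounded in Gaussian $L^2$, and Cauchy–Schwarz applies. On the density, $\partial/\partial T_{ab}=\partial_a\partial_b$. Hence each Taylor coefficient at zero is a finite sum of products of bounded factors, each depending on a single index.

Identify a monomial in the correlations with a multigraph on $n$ vertices. The cumulant vanishes when the variables split into two independent groups, so only connected graphs occur. Its expansion thus consists of spanning trees and a remainder $O_\prec(d^{-n/2})$. By Cauchy–Schwarz, the sum of $|A_{ij}A_{kl}|$ over the pattern is at most $m^{n/2}\|A\|_F^2\le m^{n/2+1}$. The remainders therefore contribute $O_\prec(d)$.

For a tree term, remove the distinctness constraint by inclusion–exclusion. This leaves finitely many unrestricted graph sums, of the kind studied in [23]. Each graph is connected, has bounded vertex weights, and has edges labeled by $A$ or $T$. We reduce it by three operations:

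- absorb a loop into a vertex weight;
- merge parallel edges by a Hadamard product;
- sum out a vertex with exactly two neighbors by a matrix product.

Each operation keeps all edge norms and vertex weights $O_\prec(1)$.

A graph that still has four vertices contains the perfect matching formed by the two $A$ edges, and has at most five edges. It is therefore neither a star nor the complete graph, so it has a vertex with exactly two neighbors. Every connected graph on three vertices also has such a vertex. The reduction ends at one vertex or one edge, and the resulting sum is $O_\prec(m)$. ∎

In the next lemma, $S,M,L,\kappa$ are defined from a generic sample.

**Lemma C.2.** *Let $r_1,\dots,r_n$ be i.i.d. vectors of dimension $O(d)$, where $n\asymp d$. Let their mean $\mu$ be arbitrary, and suppose $r_1-\mu$ satisfies (7). For $\lambda\asymp1$, put*
$$S=\mathbb Er_1r_1^\top,\qquad \hat S=\frac1n\sum_jr_jr_j^\top,\qquad \hat L=\lambda(\hat S+\lambda)^{-1}.$$
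*Let $M=S(S+\kappa)^{-1}$ and $L=I-M$, where $\lambda/\kappa+\operatorname{tr}M/n=1$. Then $\kappa\prec1$. For deterministic $a,a'$ and symmetric $A$, all $O_\prec(1)$,*
$$a^\top\hat La'\approx a^\top La',\qquad r_j^\top\hat La\prec1,\tag{8}$$
$$a^\top\hat LA\hat La'\approx a^\top LALa'+\frac{\operatorname{tr}(AML)}{n-\operatorname{tr}M^2}\,a^\top MLa'.\tag{9}$$

*Proof.* By scaling, assume $|a|,|a'|,\|A\|\le1$. For $|t|\le\lambda/2$, define
$$\Gamma=\lambda+tA,\qquad R=(\hat S+\Gamma)^{-1},\qquad \bar R_\theta=(\theta S+\Gamma)^{-1},\qquad \Psi(\theta,t)=\theta+\frac\theta n\operatorname{tr}S\bar R_\theta .$$
Let $R_j$ be $R$ with sample $j$ omitted. Since $\partial_\theta\Psi\ge1$, the equation $\Psi=1$ has a unique root $\theta(t)\in(0,1]$.

*Removing the large mean.* Let $\bar r$ be the average of the samples other than $r_j$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $\bar r-\mu\prec1$. Also $R_j^{-1}\succeq\frac12(\bar r\bar r^\top+\lambda)$. Hence, for $\theta\le1$,
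$$I+\mu\mu^\top\preceq C(1+|\bar r-\mu|^2)R_j^{-1},\qquad I+\mu\mu^\top\preceq(C/\theta)\bar R_\theta^{-1}.$$
Multiply $r_j,a,a'$ by $(I+\mu\mu^\top)^{-1/2}$, and multiply $\Gamma$ and $A$ by this matrix on both sides. This preserves $\Psi$ and the forms $a^\top Ra'$, $r_j^\top Ra$ and $a^\top\bar R_\theta a'$.

In the new coordinates, $r_1$ satisfies (7), the matrices $S,R,R_j$ are $O_\prec(1)$, and $\|\bar R_\theta\|\le C/\theta$. The next two steps hold for all bounded vectors in these coordinates.

*Fluctuations.* The Sherman–Morrison formula gives
$$Rr_j=\frac{R_jr_j}{1+r_j^\top R_jr_j/n},\qquad a^\top(R-R_j)a'\prec n^{-1}.$$
The first identity proves the second claim of (8). The second estimate bounds the martingale increments of $a^\top Ra'$, so Burkholder's inequality gives $a^\top(R-\mathbb ER)a'\approx0$.

*Expectation.* Put $\theta_0=(1+\operatorname{tr}(S\,\mathbb ER)/n)^{-1}$, so that $1/\theta_0\prec1$. Average the preceding estimates over a basis and apply (7) conditionally on $R_1$. This shows that $1+r_1^\top R_1r_1/n-1/\theta_0$ has $L^2$ norm $O_\prec(d^{-1/2})$.

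The resolvent identity gives
$$\mathbb E\,a^\top(R-\bar R_{\theta_0})a'=\theta_0\,\mathbb E\,a^\top RS\bar R_{\theta_0}a'-\mathbb E\frac{a^\top R_1r_1\,r_1^\top\bar R_{\theta_0}a'}{1+r_1^\top R_1r_1/n}.$$
By Cauchy–Schwarz, replacing the denominator by $1/\theta_0$ costs $O_\prec(d^{-1/2})$. The two terms then cancel up to $O_\prec(d^{-1})$. Thus $\mathbb ER\approx\bar R_{\theta_0}$.

It follows that $\Psi(\theta_0,t)\approx1$, so $\theta(t)\approx\theta_0$ and $1/\theta(t)\prec1$. Therefore, uniformly over deterministic $t$,
$$f(t):=a^\top(R-\bar R_{\theta(t)})a'\approx0.$$
At $t=0$ we have $\theta=\lambda/\kappa$ and, in the original coordinates, $\lambda\bar R_\theta=L$. This proves (8) and $\kappa\prec1$.

*Differentiation.* Every fixed derivative of $a^\top Ra'$ is bounded deterministically. At $(\theta(t),t)$, all partial derivatives of $\Psi$ and $a^\top\bar R_\theta a'$ are $O_\prec(1)$, as the new coordinates show. Since $\partial_\theta\Psi\ge1$, implicit differentiation gives $\sup_t|f^{(K)}(t)|\prec1$ for each $K$.

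Polynomial interpolation yields
$$|f'(0)|\le C_K\Big(\eta^{-1}\max_{0\le j\le K}|f(j\eta)|+\eta^K\sup|f^{(K+1)}|\Big).$$
Take $\eta=d^{-1/(2K+2)}$. Then $f'(0)\prec d^{-K/(2K+2)}$ for every $K$, so $f'(0)\approx0$.

Return to the original coordinates. At $t=0$,
$$\partial_t\Psi=-\frac{\operatorname{tr}(AML)}{n\lambda},\qquad \partial_\theta\Psi=\frac{n-\operatorname{tr}M^2}{n\theta},\qquad \lambda^2\bar R_\theta S\bar R_\theta=\frac\lambda\theta ML.$$
Substituting these into $a^\top RARa'\approx a^\top\bar R_\theta(A+\theta'(0)S)\bar R_\theta a'$ proves (9). ∎

## D The Prediction Weights

**Lemma D.1.** *Let $A=Z^\top PZ+\tau^2I=\chi^2U^\top\Pi U+\tau^2I$. For bounded deterministic $a\in\mathbb R^d$,*
$$\max_i|v_i|\prec d^{-1/2},\qquad \chi\,a^\top Uv\approx a^\top b,\qquad v^\top Av\approx b^\top\Pi b+V.$$

*Proof. Averaging over the covariates.* Put $\lambda=\nu+\omega$. By (2), Lemma C.2 applies to the $m$ vectors $\sqrt m\,z_i$. Its $S,M,L,\kappa$ are those of Section 2.2. Define
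$$R=(Z^\top Z+\lambda)^{-1},\qquad v^\circ=RZ^\top\zeta=Z^\top\hat L\zeta/\lambda.$$
We have $ZRZ^\top=I-\hat L$ and $ZR^2Z^\top=(\hat L-\hat L^2)/\lambda$. Since $D-\operatorname{tr}ML=m\lambda/\kappa$, equations (8) and (9) give, for bounded deterministic vectors,
$$a^\top ZRZ^\top a'\approx a^\top Ma',\qquad a^\top ZR^2Z^\top a'\approx\frac m{\kappa D}\,a^\top MLa'.\tag{10}$$
Using also (9) with the matrix $P$, and the second part of (8), we obtain
$$\max_i|v_i^\circ|\prec d^{-1/2},\qquad \chi\,a^\top Uv^\circ\approx a^\top b,\qquad v^{\circ\top}Av^\circ\approx b^\top\Pi b+\alpha_1J,\tag{11}$$
$$\zeta^\top Zv^\circ+\nu|v^\circ|^2\approx\zeta^\top M\zeta+hJ/D.\tag{12}$$

Sum (10) over a basis, and use $\lambda R=I-Z^\top ZR$. Up to $O_\prec(d^{1/2})$, this gives
$$\nu\operatorname{tr}R=h,\qquad \nu^2\operatorname{tr}R^2=\frac{h^2}{D},\qquad \operatorname{tr}AR=\operatorname{tr}PM+\frac{m\tau^2}\kappa,\qquad \nu\operatorname{tr}AR^2=h\alpha_1.\tag{13}$$

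*Averaging over the features.* Condition on covariates in $\Omega$. By Lemma C.1, Lemma C.2 applies to the $N$ vectors $\psi(w_j)$ with ridge $\gamma$. Its constants are uniform over $\Omega$. Denote its effective ridge by $\hat\nu$, and its matrices by $\hat L_1,L_1,M_1$. Then $\gamma\le\hat\nu\prec1$.

Let $L^\circ=\nu(\Phi^\circ+\nu)^{-1}$. Block inversion gives
$$L^\circ=(\nu R\oplus0)+\rho\binom{-v^\circ}{1}\binom{-v^\circ}{1}^{\!\top},\qquad \rho=\frac{\nu}{\nu+\mathbb E\varphi^2-\zeta^\top Zv^\circ}\in[1/C,1].\tag{14}$$
The rank-one term has norm at most one. Hence Lemma B.2, (13) and (3) imply
$$\frac\gamma\nu+\frac1N\operatorname{tr}\Phi(\Phi+\nu)^{-1}\approx\frac\gamma\nu+\frac{m-h}N=1.$$
The left side equals one when $\nu$ is replaced by $\hat\nu$, and both of its terms decrease in this argument. Therefore $\gamma/\hat\nu\approx\gamma/\nu$. It follows that $\hat\nu\approx\nu$ and $L_1\approx L^\circ$.

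Let $e$ be the last coordinate vector. Since $N-\operatorname{tr}M_1^2\ge N\gamma/\hat\nu$, equations (13) and (14) give
$$\frac{\operatorname{tr}[(A\oplus0)M_1L_1]}{N-\operatorname{tr}M_1^2}\approx\nu\alpha_2,$$
$$e^\top M_1L_1e\approx\rho-\rho^2(1+|v^\circ|^2)=\frac{\rho^2}\nu\big(\mathbb E\varphi^2-\zeta^\top Zv^\circ-\nu|v^\circ|^2\big).$$

By block inversion and (1), $\hat L_1e=\hat\rho\,(-v,1)$, where
$$1\le1/\hat\rho\le1+\frac1{\gamma N}\sum_j\varphi(w_j)^2\prec1 .$$
Equation (8) now gives $\hat\rho\approx\rho$. It then gives $v_i\approx v_i^\circ$ and $a^\top Uv\approx a^\top Uv^\circ$. Finally, (9) with vector $e$ and matrix $A\oplus0$ gives
$$v^\top Av\approx v^{\circ\top}Av^\circ+\alpha_2\big(\mathbb E\varphi^2-\zeta^\top Zv^\circ-\nu|v^\circ|^2\big).$$
Combine these with (11), (12) and (5). ∎

## E Proof of Theorem 1

Take a second independent training run that shares only $\beta$, and mark it by a tilde. Shrink $\Omega$ so that it also imposes the bounds of Lemma B.1 on the second sample and on the pooled sample. Let $\mathbb E_0$ denote expectation over $\beta$ and the label noises alone.

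For each point of the pooled sample, put
$$t_i=\beta^\top u_i,\qquad s_i=u_i^\top\Pi u_i,\qquad \xi_i=y_i-\bar g_1(s_i)t_i .$$
Because $\bar g$ is odd, $\mathbb E_0[\xi_i\mid\beta]$ is a function of $t_i$ with no Hermite component of degree below three. Thus $\xi_i$ is centered and uncorrelated with $\beta$. By (T1), $\mathbb E_0\xi_i\xi_j\prec d^{-3/2}$ for $i\ne j$, while $\mathbb E_0\xi_i^2\approx\tau^2$. The pooled residuals therefore have covariance $\approx\tau^2I$.

For the first run, write
$$\Delta:=\hat y-\beta^\top b=\beta^\top\eta+v^\top\xi,\qquad \eta=U\operatorname{diag}(\bar g_1(s_i))v-b\approx\chi Uv-b.$$
Lemma D.1 gives $a^\top\eta\approx0$ for bounded deterministic $a$, and $\eta^\top\Pi\eta+\tau^2|v|^2\approx V$. Conditioning on the second run's covariates and weights gives $\eta^\top\Pi\tilde\eta\approx0$. Consequently,
$$\mathbb E_0\Delta^2\approx V,\qquad \mathbb E_0\Delta\tilde\Delta\approx0.\tag{15}$$

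**Parts (a) and (b).** Take one test point and $c_1=(1+q)^{-1/2}$. The variable $\Xi=\beta^\top b-c_1y_*(x)$ is bounded in $L^2$, and $\mathbb E\Xi^2=c_1^2B(x)$.

The vector $\mathbb E[\beta\Xi]$ is deterministic and bounded, so $\eta^\top\mathbb E[\beta\Xi]\approx0$. The correlation of $t_i$ with $\beta^\top u$ is $O_\prec(d^{-1/2})$, unless $\beta^\top u=0$ almost surely. In either case $\mathbb E_0\xi_i\Xi\prec d^{-3/2}$, by (T1). Hence $\mathbb E_0\Delta\Xi\approx0$.

Now
$$c_1^2\mathcal E(x)=\mathbb E_0(\Delta+\Xi)^2,\qquad c_1^2\,\mathsf{Bias}(x)=\mathbb E(\Delta+\Xi)(\tilde\Delta+\Xi).$$
The claims about $\mathcal E$ and $\mathsf{Bias}$ follow from (15), with (6) controlling $\Omega^c$. Subtraction gives the claim about $\mathsf{Var}$.

**Part (c).** Take any sequence of $k$-tuples in $\mathbb B$, and fix $(c_l)\in\mathbb R^k$. Let $X$ be $\Delta$ or $\Delta-\tilde\Delta$. In either case, $X$ is a linear function of $\beta$ plus a weighted sum of the pooled residuals. The weights are $O_\prec(d^{-1/2})$, and their squared norm has bounded expectation by (6).

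Write $\xi_i=f^{s_i}(t_i/\sqrt{s_i},\epsilon_i)$, where
$$f^a(z,\epsilon)=g(\sqrt a\,z,\epsilon)-\bar g_1(a)\sqrt a\,z.$$
The map $a\mapsto f^a$ is continuous from $(0,\infty)$ into Gaussian $L^2$, by continuity of dilations and the growth bound. Hence truncation at total Hermite degree $r$ has $L^2$ error at most some $e_r\to0$, uniformly over the relevant compact range of $a$.

Let $X_r$ be $X$ with every residual so truncated. After averaging over the noise, the discarded parts still have no Hermite component below degree three. The covariance estimate above therefore applies to them and gives
$$\limsup_{d\to\infty}\mathbb E[(X-X_r)^2\mathbf 1_\Omega]\le Ce_r^2.\tag{16}$$

Write $\beta=\Pi^{1/2}\beta_0$ with $\beta_0$ standard Gaussian. The linear map from $(\beta_0,\epsilon)$ to the variables $(t_i/\sqrt{s_i},\epsilon_i)$ is $O_\prec(1)$. In the latter variables, the residual sum has a block diagonal Hessian whose blocks are $O_\prec(d^{-1/2})$. Thus, for fixed $r$,
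$$\nabla X_r\prec1,\qquad \nabla^2X_r\prec d^{-1/2}.$$
Apply (T4) conditionally when $\mathbb E_0X_r^2\ge d^{-1/4}$. In the opposite case, both $\mathbb E_0e^{\mathrm iX_r}$ and $e^{-\mathbb E_0X_r^2/2}$ are $1+o(1)$. In both cases their difference tends to zero in probability.

Let $r\to\infty$ and use (15) and (16). We obtain
$$\mathbb Ee^{\mathrm i\Delta}=e^{-V/2}+o(1),\qquad \mathbb Ee^{\mathrm i(\Delta-\tilde\Delta)}=e^{-V}+o(1).$$
The two runs are i.i.d. given $\beta$, so
$$\mathbb E\big|\mathbb E[e^{\mathrm i\Delta}\mid\beta]-e^{-V/2}\big|^2\to0.\tag{17}$$

Pass to any subsequence along which $(V(x^l,x^{l'}))$ converges to a matrix $V_\infty$. Let $\boldsymbol\Delta=(\hat y(x^l)-\beta^\top b(x^l))_l$. Equation (17) holds for every $(c_l)$. Fourier inversion and dominated convergence then give convergence in $L^1$ of the conditional expectation of every smooth compactly supported function of $\boldsymbol\Delta$. Thus its conditional law given $\beta$ converges weakly, in probability, to $\mathcal N(0,V_\infty)$.

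Couple this conditional law with $\mathcal N(0,(V(x^l,x^{l'})))$, measurably in $\beta$ and optimally for the cost $\min(1,|\cdot|)$. The resulting $\mathcal G$ is independent of $\beta$, and $\boldsymbol\Delta-\mathcal G\to0$ in probability.

By (15), $\mathbb E|\boldsymbol\Delta|^2\to\operatorname{tr}V_\infty$. Hence $|\boldsymbol\Delta|^2$ is uniformly integrable, and the convergence holds in $L^2$. Every sequence of test tuples has such a subsequence, which proves the uniform statement. ∎

## F Proofs of the Consequences

**Gaussian test distributions.** The argument for (6) gives $\mathbb E\mathcal E(x)\le Cd\,e^{Cq}$ for every $x$, and likewise for its fixed $L^p$ norms. Also $B(x)+V(x,x)\le Ce^{Cq}$. For a centered Gaussian $Q$ with bounded covariance, enlarge $C_0$ so that $Q(\mathbb B^c)\le e^{-cd}$. For large $d$, the integral $\int e^{2Cq}dQ$ is bounded. By Cauchy–Schwarz, the contribution from $\mathbb B^c$ is exponentially small.

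**Sharpness of the exponent.** Take $\sigma(t)=t$, standard Gaussian covariates, $\Pi=I$, $g=t+\tau\epsilon$, $N\le d/2$ and $|u|=1$. Then $\mathcal E(x)=u^\top Hu$ for a symmetric random matrix $H$ whose law is invariant under orthogonal conjugation. Its compression to $\ker W$ is the identity.

Let $\bar H=\operatorname{tr}H/d$ and $l=\kappa/(\kappa+m/d)$. We have $V(x,x)\ge\tau^2l(1-l)/\kappa$, and $\kappa$ does not depend on $\tau$. For a large fixed $\tau$ and large $d$, Theorem 1 therefore gives $\mathbb E\bar H\ge2$.

By invariance we may draw $u$ uniformly from the sphere. Conditioning on $H$ gives
$$\operatorname{Var}\mathcal E(x)\ge\frac{2\,\mathbb E\|H-\bar HI\|_F^2}{d(d+2)}\ge\frac{\mathbb E(\bar H-1)^2}{d+2}\ge\frac1{d+2}.$$
No deterministic approximation can therefore have $L^2$ error $o(d^{-1/2})$.

**Corollary 2.** If $\sigma$ is odd, the last two coordinates vanish and the formulas are exact.

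Otherwise, let $S^\flat$ be the block diagonal part of $S$, with blocks of sizes $d$ and $2$. Put $L^\flat=\kappa(S^\flat+\kappa)^{-1}$, whose first block is $L_0$. By $\mathbb Ex_1=0$ and (2),
$$S-S^\flat=ae_{d+1}^\top+e_{d+1}a^\top,\qquad |a|\le C.$$
Both $S$ and $S^\flat$ dominate $\mu\mu^\top$, where $\mu=\sqrt m\,\mathbb Ez_1=\sqrt m\,\sigma_0(s)e_{d+1}+O(1)$. Hence $|L\mu|,|L^\flat\mu|\le\sqrt\kappa$. It follows that $Le_{d+1}$ and $L^\flat e_{d+1}$ are $O(d^{-1/2})$. The resolvent identity gives $\|L-L^\flat\|=O(d^{-1/2})$. Substitute in (4) and use $\Theta(0)=0$. ∎

**Proposition 3.** By (4), $V$ is the Gram kernel of a measurable map into a separable Hilbert space. The process $\mathcal G$ therefore has a measurable version.

Draw $k$ independent test pairs $(x^l,\epsilon^l)$, and use the coupling of Theorem 1(c). Let $\ell_l$ and $\tilde\ell_l$ be the losses of $\hat y$ and $\tilde y$ on these pairs. By Cauchy–Schwarz, $\mathbb E|\ell_l-\tilde\ell_l|\to0$ uniformly in the test points. For the 0/1 loss, this follows instead from the bound
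$$\mathbb P(|\tilde y(x^l)|\le t)+\varepsilon_d/t^2\le Ct+\varepsilon_d/t^2,\qquad t>0.$$

Since $\mathbb E\tilde\ell_l^2\le C$, clipping either loss at level $K$ changes it by at most $C/K+o(1)$ in $L^1$. Each realized risk is thus within $2C/K+K/\sqrt k+o(1)$ in $L^1$ of its $k$-point empirical average. Let $d$, then $k$, then $K$ tend to infinity. ∎

**Proposition 4.** The first equation in (3) gives $\nu\le\gamma/(1-m/N)\le C\gamma$. Uniformly for $\gamma\le1$, we have $\omega\le\kappa\le C$ and $D\ge m\omega/\kappa$. Differentiating the second equation gives $d\kappa/d\nu=m/D\le C$.

Thus $\kappa$, $L$, $\alpha_1$, $\alpha_2$ and $h/m$ are within $O(\gamma)$ of their values at $\nu=0$. At $\nu=0$, the value of $\kappa$ does not depend on $N$, we have $h=0$, and
$$\alpha_2=\frac{\operatorname{tr}PM+m\tau^2/\kappa}{N-m}.$$
Substitution in (4) proves the claim. ∎

**Proposition 5.** Adding a constant changes only the coefficient $\sigma_0$. For both activations, $S$ is block diagonal with first block $(m/d)\sigma_1(1)^2I$. The last two coordinates do not affect limiting normalized traces. The limiting form of (3) has a unique solution, by the monotonicity argument of Appendix A. Hence $\kappa$, $\alpha_2$ and $\Theta$ have the same limits for both activations, and so does the bias.

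For $\sigma+c$, Corollary 2 shows that the last two coordinates contribute nothing to the limiting variance. For $\sigma$, the matrix $S$ is diagonal, and
$$S_{d+1,d+1}=\tfrac14m\,\sigma_2(1)^2\operatorname{Var}(q_1)=\frac{m\,\sigma_2(1)^2}{2d}.$$
This coordinate adds $\sigma_0(q)^2\Theta(l)$ to $V(x,x)$, where $l=\kappa/(\kappa+S_{d+1,d+1})$ stays away from $0$ and $1$. Under $Q$, the variable $q$ concentrates at $s_*$. Finally, $\Theta(l)\ge\tau^2l(1-l)/\kappa$ is bounded away from zero. ∎
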